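\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,multicol}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\floatstyle{ruled}
\newfloat{model}{thp}{lop}
\floatname{model}{Model}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vl}[1]{\bm{v^l}_{#1}}
\newcommand{\vu}[1]{\bm{v^u}_{#1}}
\newcommand{\vs}[1]{\bm{v^\sigma}_{#1}}
\newcommand{\p}{\bm p}
\newcommand{\q}{\bm q}

\begin{document}

\title{A Short Proof of the Lifted Nonlinear Cuts for AC Power Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lifted nonlinear cuts of Coffrin, Hijazi, and Van Hentenryck, found
independently by Chen, Atamt\"urk, and Oren, tighten convex relaxations of the
AC power flow equations. This paper proves their validity by adding one
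inequality, checked factor by factor, to its mirror image, and then bounding a
cosine. The argument treats both cuts at once and invokes no convexity, convex
envelope, or optimization result. The Extreme cuts follow by deleting a term.
\end{abstract}

\section*{Nomenclature}
\begin{multicols}{2}
\begin{description}
\item[$V_i$] - Complex voltage at bus $i$
\item[$v_i,\ w_i$] - Its magnitude and squared magnitude
\item[$W=w^R+\bm i w^I$] - The product $V_iV_j^*$
\item[$\theta$] - Argument of $W$
\item[$\bm\phi,\ \bm\delta$] - Midpoint and half-width of the range of $\theta$
\item[$\vl{i},\ \vu{i}$] - Limits on $v_i$
\item[$\vs{i}$] - The sum $\vl{i}+\vu{i}$
\item[$(\p,\q)$] - A corner of the voltage box
\end{description}
\end{multicols}

\section{Introduction}

The semidefinite and second-order cone relaxations of AC power flows replace the
equation $|W|^2=w_iw_j$ on each line by $|W|^2\le w_iw_j$, which allows $W$ to
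become too small. Coffrin, Hijazi, and Van Hentenryck \cite{CHV} showed that the
voltage and phase angle limits yield two linear inequalities in the missing
direction, the \emph{lifted nonlinear cuts} (LNC). Chen, Atamt\"urk, and Oren
\cite{CAO} obtained equivalent inequalities independently. The cuts have since
been carried over to several other relaxations \cite{BPC,XLDL}.

The validity of these cuts is the main theoretical result of \cite{CHV}, where
it is derived from results on reverse-convex programming and concave
minimization. The shorter known arguments combine three envelope inequalities,
or use the concavity of $\sqrt{w_iw_j}$ and evaluate it at the corners of a box.
The results below are known, and the contribution lies in their proofs.
Specifically, this paper
\begin{enumerate}
\item proves both LNC from a single comparison of two products and the usual
  bound on a cosine;
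\item reads off the Extreme cuts, the convex nonlinear cuts, and the dominance
  relations of \cite{CHV};
\item gives, as a supplement, a brief proof of the convex hull theorem of
  \cite{CAO}.
\end{enumerate}
Section \ref{sec:model} sets up the model. Section \ref{sec:cuts} proves the
cuts and compares the argument with earlier ones, and Section
\ref{sec:conclusion} summarizes. No outside result is used in the proofs.

\section{The Voltage Feasibility Set}
\label{sec:model}

Fix one line $(i,j)$. As in \cite{CHV}, bold symbols denote data. The limits
satisfy $0\le\vl{k}\le\vu{k}$ and $\vu{k}>0$ for $k\in\{i,j\}$, and
$-\pi/2\le\bm{\theta^l}<\bm{\theta^u}\le\pi/2$. Put
\[
\vs{k}=\vl{k}+\vu{k},\qquad
\bm\phi=(\bm{\theta^u}+\bm{\theta^l})/2,\qquad
\bm\delta=(\bm{\theta^u}-\bm{\theta^l})/2 .
\]
Every AC power flow within these limits satisfies Model \ref{model:set}, in
which a tangent inequality is omitted if its limit is $\pm\pi/2$. Model 5 of
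\cite{CHV} has box constraints on $w^R$ and $w^I$ in place of $w^R\ge0$. They
imply $w^R\ge0$, so an inequality that is valid here is also valid there.

\begin{model}[h]
\caption{The Voltage Constraints of One Line.}
\label{model:set}
\begin{subequations}
\begin{align}
\mbox{\bf variables: } & w_i,\ w_j,\ w^R,\ w^I \nonumber\\
\mbox{\bf subject to: }
& (\vl{k})^2\le w_k\le(\vu{k})^2,\quad k\in\{i,j\} \label{eq:box}\\
& w^R\ge0,\quad
  \tan(\bm{\theta^l})\,w^R\le w^I\le\tan(\bm{\theta^u})\,w^R \label{eq:wedge}\\
& (w^R)^2+(w^I)^2=w_iw_j \label{eq:rank}
\end{align}
\end{subequations}
\end{model}

\paragraph*{Polar Form}
Let $v_k=\sqrt{w_k}\in[\vl{k},\vu{k}]$. Constraint \eqref{eq:rank} says that
$|W|=v_iv_j$, and \eqref{eq:wedge} says that $W$ lies in the wedge between the
angles $\bm{\theta^l}$ and $\bm{\theta^u}$. Thus, for some $\theta$,
\begin{equation}
w^R=v_iv_j\cos\theta,\qquad w^I=v_iv_j\sin\theta,\qquad
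|\theta-\bm\phi|\le\bm\delta\le\pi/2. \label{eq:polar}
\end{equation}

\section{Valid Inequalities}
\label{sec:cuts}

Throughout, $(\p,\q)$ is either the \emph{lower corner} $(\vl{i},\vl{j})$ or the
\emph{upper corner} $(\vu{i},\vu{j})$. Each corner gives one cut.

\subsection{An Illustrative Example}

The proof is motivated by an exact formula, which for positive voltages reads
\begin{equation}
v_iv_j-\p\q=\frac{v_j+\q}{2(v_i+\p)}\,(w_i-\p^2)
           +\frac{v_i+\p}{2(v_j+\q)}\,(w_j-\q^2). \label{eq:exact}
\end{equation}
Take $v_i\in[0.9,1.2]$ and $v_j\in[0.8,1.0]$, as in the example of \cite{CHV}.
With the lower corner $(0.9,0.8)$, both differences on the right are
non-negative. Replacing the two fractions by their smallest values gives
\[
v_iv_j-0.72\ \ge\ \tfrac{0.8}{2.1}\,(w_i-0.81)+\tfrac{0.9}{1.8}\,(w_j-0.64).
\]
With the upper corner the differences are non-positive, and the largest values
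are used instead. These extreme values are the coefficients of the LNC.

\subsection{The Lifted Nonlinear Cuts}

\begin{theorem}\label{thm:main}
For either corner $(\p,\q)$, every point of Model \ref{model:set} satisfies
\begin{equation}
w^R\cos\bm\phi+w^I\sin\bm\phi\ \ge\ \cos\bm\delta
\left[\p\q+\frac{\q}{\vs{i}}(w_i-\p^2)+\frac{\p}{\vs{j}}(w_j-\q^2)\right].
\tag{LNC}\label{eq:lnc}
\end{equation}
\end{theorem}

\begin{proof}
For the lower corner,
\[
v_i-\p\ge0,\qquad v_j+\q\ge2\q,\qquad 1\ge\frac{v_i+\p}{\vs{i}},
\]
and for the upper corner all three inequalities are reversed. The last two
compare non-negative numbers, so in both cases
\begin{equation}
(v_i-\p)(v_j+\q)\ \ge\ (v_i-\p)\cdot2\q\cdot\frac{v_i+\p}{\vs{i}}
\ =\ \frac{2\q}{\vs{i}}(w_i-\p^2). \label{eq:half}
\end{equation}
Add the same inequality with the buses exchanged. Since
$(v_i-\p)(v_j+\q)+(v_j-\q)(v_i+\p)=2(v_iv_j-\p\q)$, the sum says that $v_iv_j$
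is at least the bracket in \eqref{eq:lnc}. By \eqref{eq:polar}, the left side of
\eqref{eq:lnc} equals $v_iv_j\cos(\theta-\bm\phi)$, and
$\cos(\theta-\bm\phi)\ge\cos\bm\delta\ge0$.
\end{proof}

\noindent
The angle limits enter only through \eqref{eq:polar}, so the proof applies to
any angle interval of length at most $\pi$.

\subsection{The Extreme and Convex Nonlinear Cuts}

It remains to match Theorem \ref{thm:main} with the statements in \cite{CHV}.
Multiplied by $\vs{i}\vs{j}$, inequality \eqref{eq:lnc} becomes
\begin{equation}
\vs{i}\vs{j}\,(w^R\cos\bm\phi+w^I\sin\bm\phi)
-\cos\bm\delta\,(\q\,\vs{j}w_i+\p\,\vs{i}w_j)
\ \ge\ \p\q\cos\bm\delta\,\big[(\vs{i}-\p)(\vs{j}-\q)-\p\q\big].
\label{eq:expanded}
\end{equation}
The last bracket is $\vl{i}\vl{j}-\vu{i}\vu{j}$ for the upper corner, and its
negative for the lower corner. These are the two LNC as printed in \cite{CHV}.

\begin{corollary}[{\cite[Theorems 4.3 and 4.4]{CHV}}]
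The VUB and VLB nonlinear cuts, which are the two inequalities
\eqref{eq:expanded} with $w_j$ replaced by $((w^R)^2+(w^I)^2)/w_i$, hold at
every point of Model \ref{model:set} where they are defined.
\end{corollary}
\begin{proof}
By \eqref{eq:rank}, the quotient equals $w_j$.
\end{proof}

\begin{corollary}[{\cite[Theorem 4.1, Propositions 4.6 and 4.7]{CHV}}]
Under \eqref{eq:box}, the LNC of the lower corner implies the two Extreme cuts
\begin{subequations}
\begin{align}
\vs{i}\,(w^R\cos\bm\phi+w^I\sin\bm\phi)
  &\ge\vl{j}\cos\bm\delta\,(w_i+\vl{i}\vu{i}), \label{eq:ex1}\\
\vs{j}\,(w^R\cos\bm\phi+w^I\sin\bm\phi)
  &\ge\vl{i}\cos\bm\delta\,(w_j+\vl{j}\vu{j}), \label{eq:ex2}
\end{align}
\end{subequations}
and the cut $w^R\cos\bm\phi+w^I\sin\bm\phi\ge\vl{i}\vl{j}\cos\bm\delta$ of
\cite{KDS1}. In particular, all three are valid for Model \ref{model:set}.
\end{corollary}
\begin{proof}
For the lower corner, the three terms in the bracket of \eqref{eq:lnc} are
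non-negative. Deleting the third gives \eqref{eq:ex1}, because
$\p\,\vs{i}-\p^2=\vl{i}\vu{i}$. Deleting the second gives \eqref{eq:ex2} in the
same way, and deleting both gives the last cut.
\end{proof}

\subsection{Strength of the Cuts}

The form \eqref{eq:lnc} also makes it easy to see that no further convex
constraint on these four variables can help.

\begin{proposition}[{\cite[Proposition 3]{CAO}}]\label{prop:hull}
Let $\bm\delta<\pi/2$. The convex hull of Model \ref{model:set} is described by
\eqref{eq:box}, \eqref{eq:wedge}, $|W|^2\le w_iw_j$, and the two inequalities
\eqref{eq:lnc}.
\end{proposition}

\noindent
Nothing above depends on this proposition. Appendix \ref{sec:hull} proves it
without the enumeration of binding constraints used in \cite{CAO}.

\subsection{Connections to Previous Work}

\paragraph*{The Original Argument}
The parameters $\bm\phi,\bm\delta,\bm{v^\sigma}$ are taken from \cite{CHV}. That
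paper first proves the Extreme cut by solving a linear program with a
reverse-convex constraint. It then minimizes the concave slack of each nonlinear
cut over a polyhedron defined with that cut, and lifts the result to four
variables.\footnote{As printed, the polyhedron in \cite[Proposition 4.2]{CHV} is
unbounded: multiplying $(w^R,w^I)$ by $t\ge1$ preserves feasibility. When
$\cos\bm\delta>0$ the objective tends to $-\infty$ along such rays, so checking
the four vertices does not suffice. Theorem \ref{thm:main} does not pass through
this step.} Here the order is reversed, and neither auxiliary program arises.

\paragraph*{Shorter Arguments}
Treating the angle and the magnitudes separately is due to \cite{CAO}, and the
cosine bound is standard (see \cite[Proposition 1]{XLDL}). The simplification
claimed here concerns the other step, the affine lower bound on $v_iv_j$. There
are three earlier elementary routes to it.
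\begin{enumerate}
\item The proof of \cite[Proposition 2]{CAO}, on which \cite{XLDL} also relies,
  starts from the two secant inequalities $\vs{k}v_k\ge w_k+\vl{k}\vu{k}$. It
  multiplies them, expands, and removes the resulting quartic term
  $v_i^2v_j^2=w_iw_j$ with a McCormick inequality \cite{McC}.
\item One can instead apply a McCormick inequality to $v_iv_j$, and eliminate
  the resulting linear terms in $v_i$ and $v_j$ with multiples of the two
  secants. This route is implicit in the comparison with RLT inequalities in
  \cite[Section 2.1]{CAO}. To the best of the author's knowledge, it is also how
  the cuts arise from the conic relaxation of Oustry \cite{Ous}.
\item Kocuk, Dey, and Sun \cite[Proposition 3.3]{KDS2} state affine
  underestimators of $\sqrt{w_iw_j}$ on a box. Such bounds can be verified by
  using the concavity of this function and testing each one at four corners.
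\end{enumerate}
The second route is the closest to the present one. Indeed, the slack of
\eqref{eq:half} can be split as
\[
(v_i-\p)(v_j-\q)+\frac{2\q}{\vs{i}}(v_i-\vl{i})(\vu{i}-v_i),
\]
a McCormick slack plus a multiple of a secant slack. What is gained is that
these pieces never have to be derived and recombined. Inequality \eqref{eq:half}
is read directly from the voltage limits, its right side is already twice a term
of the bracket in \eqref{eq:lnc}, and the linear terms cancel by symmetry. One
inequality, used twice, thus replaces two kinds of envelope and an elimination.

\paragraph*{Interval Slopes}
Formula \eqref{eq:exact} is the symmetric product rule for finite differences.
Bounding the coefficients of an exact increment formula is the idea behind
interval slopes \cite{KN}. Expanding about a corner, so that the increments have
known signs, is also familiar in interval methods \cite{ATN}. The author is not
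aware of an earlier use of this reasoning for the LNC.

\section{Conclusion}
\label{sec:conclusion}

Written relative to a corner of the voltage box, each lifted nonlinear cut has
one variable term for each bus. Both terms are controlled by the same comparison
\eqref{eq:half}, and the phase angle contributes only the factor
$\cos\bm\delta$. This proves the cuts for the whole parameter range of
\cite{CHV}. The other cuts of that paper follow by a substitution or by deleting
a non-negative term.

\appendix

\section{Derivation of the Convex Hull}
\label{sec:hull}

Magnitudes and angles are averaged separately, as in \cite[Theorem 2]{XLDL}.
That proof quotes the hull for the magnitudes from \cite{CAO}. Here it is enough
to cut the box into two triangles.

\begin{proof}[Proof of Proposition \ref{prop:hull}]
Let $H$ be the convex hull of Model \ref{model:set}. The listed constraints
define a convex set, which contains $H$ by Theorem \ref{thm:main}. Conversely,
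let $(w_i,w_j,W)$ satisfy them, and write $W=\rho e^{\bm i\theta}$ with
$\rho\ge0$ and $|\theta-\bm\phi|\le\bm\delta$. We show that $W$ belongs to the
convex set $F=\{Z\in\mathbb C:(w_i,w_j,Z)\in H\}$.

The bracket in \eqref{eq:lnc} is an affine function of $(w_i,w_j)$. It agrees
with $\sqrt{w_iw_j}$ at the vertex $(\p^2,\q^2)$ of the box \eqref{eq:box} and
at the two adjacent vertices. For instance, at $v_i=\vs{i}-\p$ and $v_j=\q$ it
equals $\p\q+\q(v_i-\p)=v_i\q$. These three vertices span a possibly degenerate
triangle, and the triangles of the two corners cover the box.

Choose a corner whose triangle contains $(w_i,w_j)$, and let $L$ be the value of
its bracket at this point. Write $(w_i,w_j)$ as a convex combination of the
three vertices. Applying the same weights to the three corresponding points of
Model \ref{model:set} with a common angle $\alpha$ shows that $L\ge0$ and
$Le^{\bm i\alpha}\in F$ whenever $|\alpha-\bm\phi|\le\bm\delta$.

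Hence $F$ contains the chord with endpoints $Le^{\bm i(\bm\phi\pm\bm\delta)}$,
which meets the ray of angle $\theta$ at radius
$L\cos\bm\delta/\cos(\theta-\bm\phi)$. The point
$\sqrt{w_iw_j}\,e^{\bm i\theta}$ of this ray is also in $F$, since it gives a
point of Model \ref{model:set}. By \eqref{eq:lnc} and $|W|^2\le w_iw_j$,
\[
\frac{L\cos\bm\delta}{\cos(\theta-\bm\phi)}\ \le\ \rho\ \le\ \sqrt{w_iw_j}.
\]
So $W$ lies between two points of $F$, and therefore in $F$.
\end{proof}

\end{document}
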